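# Grid-Forming Control with Assignable Voltage Recovery Guarantees Under a Hard Current Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rathnayake and Geng recently obtained assignable practical voltage regulation for a droop-based grid-forming (GFM) inverter with unknown line parameters and an unknown bounded grid voltage. Their regulation theorem applies without current limiting, and their bound on the adaptive gains under limiting assumes that the limiter eventually stays off. For the same model and information, this paper constructs a controller whose recovery from current limiting is proved. From every initial state within the current limit, the limit is respected and all states and the terminal voltage are bounded. Performance is governed by the *demand*, the current that an ideal source following the droop references would supply. If the demand eventually stays an assignable margin below the limit, the voltage error enters an assigned ball in finite time, for every positive line resistance and inductance. Unless both are below assignable thresholds, the error can be driven to zero at an assigned exponential rate, using an unbounded gain but a bounded terminal voltage. A variant of the controller achieves zero asymptotic error if and only if the asymptotic demand does not exceed the limit, a condition that is necessary for every controller. Its terminal voltage is shown to be bounded when the inequality is strict. The exponential recovery result extends to resistive–inductive multi-inverter networks under an explicit tuning condition. For an infinite bus, the demand condition is verified after a fault under a power–angle condition, with sufficiently small droop gains and tolerance.

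## I. Introduction

Power systems increasingly depend on inverter-based resources (IBRs) to establish their voltage. A GFM inverter does so by acting as a voltage source, but its semiconductors tolerate little over-current. During a severe disturbance it must abandon voltage regulation, and it should resume regulation when this becomes physically possible again.

The closest earlier work is that of Rathnayake and Geng [1]. They combine backstepping (BS) with the deadzone-adapted disturbance suppression (DADS) of Karafyllis and Krstic [2]. Without a current limit, the voltage error at the point of common coupling (PCC) approaches a residual set of assignable size [1, Thm. 2]. The assignable exponential rate applies to a different set, whose size depends on the unknown grid. A control-barrier-function filter then enforces the current limit. For the filtered controller, Safe DADS-BS, the adaptive gains are bounded if the filter acts finitely often and for a finite total time [1, Asm. 3, Thm. 5]. No condition on the grid is given under which this happens.

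Other guarantees for current-limited inverters concern different settings. The transient stability results of Desai et al. [3] and Zhou and Gu [4] neglect electromagnetic dynamics. Hybrid angle control [5], safety filters [6], [7], online optimization [8] and current-angle steering [9] address safety, synchronization or convergence to an operating point. We know of no earlier result that combines a hard current limit with assignable voltage recovery for an unknown dynamic line and a grid voltage that is only bounded and measurable.

The design below adapts several known ideas. It uses the conditional integrator of Seshagiri and Khalil [10]. Its boundary layer widens near saturation, as the funnel does in Berger's input-constrained controller [11], and may otherwise shrink to zero, as in asymptotic funnel control [12]. In [11], the funnel recovers on intervals without saturation, and saturation is excluded when the limit is sufficiently large. Here the limit is given, it constrains a state, and saturation must be shown to end. The analysis starts from the incremental energy of Sanders and Verghese [13]. The main step splits the voltage error into a part that the saturated current dissipates and a part with a uniformly small time integral, which cannot build up much line current.

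The contributions are the following.

*1) Unconditional safety and boundedness (Theorem 1):* For every bounded grid voltage and safe initial current, the current limit holds and all states and the terminal voltage are bounded. By contrast, with finite power saturation levels, some constant grid voltages make the gains of Safe DADS-BS diverge (Proposition 1 and Remark 2).

*2) Assignable recovery under current limiting (Theorem 2):* If the demand respects an assigned margin, an assigned error bound is reached in finite time on every line. If, in addition, the line resistance or inductance exceeds an assignable threshold, the recovery time is explicit and the residual error can be made zero, with an assigned decay rate.

*3) The exact threshold (Proposition 1 and Theorem 3):* Zero asymptotic error requires that the asymptotic demand not exceed the limit. A variant of the controller attains this threshold, but has a guaranteed input bound only strictly below it.

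*4) Networks and fault recovery (Theorems 4 and 5):* Exponential recovery holds for decentralized controllers on resistive–inductive networks when the demands respect their margins and the tolerances are small enough. On an infinite bus with small droop gains and tolerance, the demand condition follows from a static power–angle test.

**Notation.** A pair of dq components is written as one complex number, and $\langle u,v\rangle:=\operatorname{Re}(\bar uv)$. We set $r^+:=\max\{r,0\}$ and $\ln^+r:=(\ln r)^+$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

Section II gives the model and Section III the controller and main results. Section IV treats sharpness and extensions, and Section V evaluates the constants. All proofs are in Section VI, and Section VII concludes.

## II. Modeling of Grid-Connected IBRs

### A. Reference Frames

The local dq frame rotates at $\omega_b\omega$, where $\omega_b>0$ is the base frequency. Define
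$$D:=\frac{d}{dt}+j\omega_b\omega .$$
Multiplying every complex signal by $e^{j\vartheta}$, with $\dot\vartheta=\omega_b\omega$, gives the *stationary frame*. This preserves moduli and inner products and turns $D$ into $d/dt$. The same symbols are used in both frames.

### B. Circuit Dynamics

We use the averaged model of [1]. With $c:=C_f/\omega_b$, $\ell_f:=L_f/\omega_b$ and $\ell:=L/\omega_b$, it reads
$$
cDv_c=i_t-i_g,\qquad \ell_fDi_t=v_t-v_c-R_fi_t,\qquad \ell Di_g=v_c-v_g-Ri_g. \tag{1}
$$
The terminal voltage $v_t$ is the input. The PCC voltage $v_c$, terminal current $i_t$ and line current $i_g$ are measured, and $C_f,L_f,R_f>0$ are known. The current constraint is $|i_t|\le I$, where $I:=I_{\max}>0$. The following assumption is in force throughout.

**Assumption 1.** *The constants $R,L>0$ and the signal $v_g\in L^\infty(\mathbb R_+;\mathbb C)$ are arbitrary. Neither they nor any bounds on them are available to the controller.*

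## III. Grid-Forming Inverter Control

### A. Droop Relationships and Current Demand

The droop laws are also those of [1]. With $p+jq:=v_c\overline{i_g}$,
$$
\begin{aligned}
\dot q_1&=q_2,&\dot q_2&=-2\xi_q\omega_{qc}q_2-\omega_{qc}^2\big(q_1-\operatorname{sat}_{\overline Q}(q)\big),\\
\dot p_1&=p_2,&\dot p_2&=-2\xi_p\omega_{pc}p_2-\omega_{pc}^2\big(p_1-\operatorname{sat}_{\overline P}(p)\big),
\end{aligned}\tag{2}
$$
$$
v^r=V_0+K_Q(Q_0-q_1),\qquad \omega=\omega_0+K_P(P_0-p_1). \tag{3}
$$
Here $\xi_p,\xi_q>1$, $\omega_{pc},\omega_{qc}>0$ and $\overline P,\overline Q\in(0,\infty]$. The setpoints and droop gains are real, and $\operatorname{sat}_M$ clips to $[-M,M]$. Write
$$x:=(v_c,i_t,i_g,q_1,q_2,p_1,p_2),\qquad e:=v_c-v^r.$$

**Definition 1 (Demand).** *Along a solution, the demand $i^*$ and the asymptotic demand $I^*$ are given by*
$$
\ell Di_g^*=v^r-v_g-Ri_g^*,\qquad i^*:=i_g^*+cDv^r,\qquad I^*:=\limsup_{t\to\infty}|i^*(t)|. \tag{4}
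$$

Thus $i^*$ is the terminal current needed to hold $v_c=v^r$. Any initial value of $i_g^*$ may be used, and $I^*$ does not depend on it. The controller does not know $i^*$. If $K_P=K_Q=0$, the demand is independent of the controller. Otherwise it depends on the solution through $v^r$ and $\omega$, and Theorem 5 gives an a priori test for it.

With $e_g:=i_g-i_g^*$, equations (1) and (4) give
$$
cDe=i_t-i^*-e_g,\qquad \ell De_g=e-Re_g. \tag{5}
$$

### B. Control Laws

Choose a margin $m\in(0,I)$, rates $k,\lambda>0$, and a tolerance $\varepsilon\in(0,2I/(ck)]$. Set
$$
\overline\delta:=\frac{\varepsilon m}{80I},\qquad a:=\frac{4I}{c\varepsilon},
$$
and choose a floor $\underline\delta\in[0,\overline\delta)$. Then
$$
a\ge2k,\qquad ca\overline\delta=\frac m{20},\qquad ck\overline\delta\le\frac m{40}. \tag{6}
$$
For $y\in\mathbb C$ define
$$
\Pi(y):=\frac{y}{\max\{1,|y|\}},\qquad
\sigma(y):=\begin{cases}(2-|y|)y,&|y|\le1,\\ y/|y|,&|y|>1,\end{cases}
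$$
$$
\chi(y):=\min\Big\{1,\Big(2-\frac{4I}{m}\big(1-|\sigma(y)|\big)\Big)^+\Big\}.
$$
The function $\chi$ is nondecreasing in $|y|$. It vanishes when $I|\sigma(y)|\le I-m/2$ and equals $1$ when $I|\sigma(y)|\ge I-m/4$.

The real Jacobian $\sigma'$ is symmetric and Lipschitz. Its eigenvalues are $2(1-|y|)$ and $2-|y|$ for $|y|\le1$, and $0$ and $1/|y|$ otherwise. Hence
$$
2(1-|y|)^+|u|^2\le\langle u,\sigma'(y)u\rangle\le2|u|^2. \tag{7}
$$

*Voltage controller (outer loop):*
$$
s:=e+a\psi,\qquad y:=s/\delta,\qquad i^r:=-I\sigma(y), \tag{8}
$$
$$
D\psi=-a\psi+\delta\,\Pi(y),\qquad \psi(0)=0, \tag{9}
$$
$$
\dot\delta=k\big(\underline\delta-\delta+(\overline\delta-\underline\delta)\chi(y)\big),\qquad \delta(0)=\overline\delta. \tag{10}
$$

*Current controller (inner loop):*
$$
v_t=v_c+R_fi_t+\ell_f\big[(1-\beta)Di^r-\lambda(i_t-i^r)\big],\qquad \dot\beta=-\lambda\beta,\quad\beta(0)=1. \tag{11}
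$$

No measurement is differentiated, because
$$
Di^r=-I\sigma'(y)\frac{Ds-y\dot\delta}{\delta},\qquad
Ds=\frac{i_t-i_g}{c}+K_Qq_2-j\omega_b\omega v^r+aD\psi .
$$
The controller is time invariant and locally Lipschitz on $\{\delta>0\}$.

### C. Boundedness of States and Performance Guarantees

The first result needs no condition on the demand or on how often the current saturates.

**Theorem 1 (Safety and boundedness).** *For every $x(0)$ with $|i_t(0)|\le I$, the closed loop (1)–(3), (8)–(11) has a unique solution on $\mathbb R_+$, and $|i_t(t)|\le I$ for all $t\ge0$. The states $x,\psi,\delta,\beta$ and the input $v_t$ are bounded. If $\underline\delta>0$, the gain $1/\delta$ is at most $1/\underline\delta$.*

The proof is in Section VI-B. The next theorem is the main result.

**Theorem 2 (Recovery under current limiting).** *Consider a solution from Theorem 1. Suppose that for some $t_0\ge\lambda^{-1}\ln(32I/m)$,*
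$$
|i^*(t)|\le I-m\qquad\text{for all }t\ge t_0. \tag{12}
$$

*(a) For all $R,L>0$, there is a finite time after which $|e(t)|\le\varepsilon$.*

*(b) Suppose also that*
$$
L\ge\frac{C_f\,\varepsilon^2}{10I^2}\qquad\text{or}\qquad R\ge\frac{2\varepsilon}{5I}. \tag{13}
$$
*Then, for all $t\ge T$,*
$$
|i^r(t)|\le I-\frac m2,\qquad |e(t)|\le2\underline\delta+3\overline\delta\,e^{-k(t-T)}, \tag{14}
$$
*where*
$$
T:=t_0+\frac{18\sqrt{2cE_0}}{m}+\frac{\ell}{2R}\ln^+\frac{128E_0}{\ell m^2},
$$
$$
E_0:=\frac c2\big(|e(t_0)|+\overline\delta\big)^2+\frac\ell2\Big(|e_g(t_0)|+\frac m{16}\Big)^2 .
$$
*In particular, $\underline\delta=0$ gives $e\to0$ at the assigned rate $k$.*

The proof is in Section VI-C.

**Remark 1.** Condition (12) holds for some $t_0$ whenever $I^*<I-m$. It restricts neither the length or depth of an earlier overload nor the state at $t_0$. The grid voltage may keep jumping forever. The margin $m$, the tolerance $\varepsilon$ and the thresholds in (13) can all be made arbitrarily small without information about the grid.

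## IV. Voltage Regulation Under Over-current Limiting

### A. Limits That Apply to Every Controller

**Proposition 1.** *Consider any solution of (1)–(3) on $\mathbb R_+$ with $|i_t|\le I$, under any input. Let $e_\infty:=\limsup_{t\to\infty}|e(t)|$.*

*(a) The constant $\Lambda:=\|Di^*\|_\infty$ is finite, and*
$$I^*\le I+\frac{e_\infty}{R}+2\sqrt{c\Lambda e_\infty}.$$
*In particular, $e\to0$ implies $I^*\le I$.*

*(b) Let $\overline P,\overline Q<\infty$. For each $M>0$ there is $M'$, independent of the solution and the input, such that $e_\infty>M$ whenever $v_g$ is constant in the dq frame and $|v_g|>M'$.*

*(c) In the dq frame, let $v_g$ switch between two distinct values at every integer time. If $v_t$ is bounded and uniformly continuous, then $e_\infty>0$.*

The proof is in Section VI-D.

**Remark 2.** Let $\varepsilon_0$ be the deadzone of Safe DADS-BS. Its update laws [1, (19), (20), (24), (25)] imply
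$$
\frac{d}{dt}\Big(\frac{e^{z_d}}{\Gamma_d}+\frac{e^{z_q}}{\Gamma_q}\Big)\ge\Big(\frac{|e|^2}{2}-2\varepsilon_0\Big)^+ .
$$
Apply part (b) with $M=2\sqrt{\varepsilon_0}$. Since $|e|$ is Lipschitz (Lemma 1 below), the right side has infinite integral, so a gain diverges. By [1, Thm. 5], Assumption 3 of [1] therefore cannot hold for every bounded grid voltage, for any tuning with finite $\overline P,\overline Q$. It can only be read as a hypothesis on individual trajectories.

**Remark 3.** Part (c) applies whenever $v_t$ is a continuous function of a state that has bounded derivative and stays in a compact subset of the controller's domain. This includes Safe DADS-BS with bounded gains. Zero residual error for such grid voltages thus requires a feature like $\delta\to0$. Theorem 1 shows that the input nevertheless stays bounded.

The threshold in part (a) is attained if the boundary layer is never reopened.

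**Theorem 3 (Exact threshold).** *Replace (10) by $\dot\delta=-k\delta$, $\delta(0)=\overline\delta$, and let $|i_t(0)|\le I$. For all $R,L>0$ there is a unique solution on $\mathbb R_+$, its states are bounded, $|i_t|\le I$, and*
$$
e(t)\to0\iff I^*\le I .
$$
*If $I^*<I$, then $v_t$ is bounded and $|e(t)|\le3\overline\delta e^{-kt}$ for all large $t$.*

The proof is in Section VI-E. No bound on $v_t$ is claimed for this variant when $I^*\ge I$. For $K_P=K_Q=0$, it regulates the voltage whenever any current-limited input can, including one designed with knowledge of $R$, $L$ and the future of $v_g$.

### B. Multi-Inverter Networks

Let $N$ inverters, indexed by $\mu$, each have their own filter, droop laws and controller (8)–(11). In a common stationary frame, replace the line equation by
$$
\mathcal L\dot\iota=-\mathcal R\iota+B^\top v_c-w,\qquad i_g=B\iota . \tag{15}
$$
Here $v_c,i_g\in\mathbb C^N$, the vector $\iota$ collects the loop currents, and $w\in L^\infty$ collects the voltage sources. The real matrices $\mathcal L,\mathcal R$ are symmetric positive definite, and $B$ is real with rank $N$.

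Define $\iota^*$ by (15) with $v^r$ in place of $v_c$, and put $i_\mu^*:=(B\iota^*)_\mu+c_\mu\dot v^r_\mu$. The short-circuit inductance at inverter $\mu$ is $\ell_\mu:=1/(B\mathcal L^{-1}B^\top)_{\mu\mu}$.

**Theorem 4 (Decentralized recovery).** *If $|i_{t,\mu}(0)|\le I_\mu$ for all $\mu$, then $\iota$ is bounded and the conclusions of Theorem 1 hold for every inverter. Suppose also that, for every $\mu$, we have $|i_\mu^*(t)|\le I_\mu-m_\mu$ for all large $t$ and*
$$
\sum_{\nu=1}^N\frac{c_\nu\varepsilon_\nu^2m_\nu}{10I_\nu^2\sqrt{\ell_\mu\ell_\nu}}\le m_\mu . \tag{16}
$$
*Then every inverter satisfies (14), with its own parameters, for some finite $T$.*

The proof is in Section VI-F. Condition (16) holds for small tolerances and does not involve the resistances.

### C. Recovery After a Fault on an Infinite Bus

Let $\dot\theta=\omega_b(\omega-\omega_0)$. Suppose that $v_g$ is arbitrary before a clearing time $t_c$ and equals $V_ge^{-j\theta}$ in the dq frame afterwards. Define
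$$
Y:=j\omega_0C_f+\frac1{R+j\omega_0L},\qquad
i^s(\theta):=j\omega_0C_fV_0+\frac{V_0-V_ge^{-j\theta}}{R+j\omega_0L}.
$$
Since $\operatorname{Re}Y>0$, there is a unique $R_v(\theta)\ge0$ with $|1+R_vY|=\max\{1,|i^s|/I\}$. Put
$$
i^\circ:=\frac{i^s}{1+R_vY},\qquad v^\circ:=V_0-R_vi^\circ,\qquad P(\theta):=\langle v^\circ,i^\circ\rangle .
$$
This is the power–angle curve of a source behind the least resistance that enforces the limit. That equivalent circuit is known for circular current limiters [14].

**Theorem 5 (Post-fault recovery).** *Let $\overline P>|P_0|$. Suppose that $\theta_1<\theta_2<\theta_3<\theta_4$ satisfy*
$$
P<P_0\text{ on }[\theta_1,\theta_2],\qquad |i^s|<I-m\text{ on }[\theta_2,\theta_3],\qquad P>P_0\text{ on }[\theta_3,\theta_4].
$$
*Fix $k,\lambda$, a compact set $J\subset(\theta_1,\theta_4)$, and bounds on $|x(0)|$ and $\|v_g\|_\infty$. There is $\kappa>0$, independent of $t_c$, with the following property. If $\varepsilon,K_P\in(0,\kappa]$, $|K_Q|\le\kappa$, $|i_t(0)|\le I$ and $\theta(t_c)\in J$, then under (8)–(11) the angle eventually remains in $[\theta_2,\theta_3]$, and (14) holds for some finite $T$.*

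The proof is in Section VI-G. The clearing angle may lie in the region where the current is saturated.

## V. Numerical Example

We evaluate the constants for the data of [1]: $C_f=0.3$, $R=0.2$, $L=0.8$, $I=1.2$, $V_0=\omega_0=1$ and $\omega_b=120\pi$. No simulations are reported. Take $k=10\ \mathrm s^{-1}$ and $m=0.06$.

For $\varepsilon=0.014$, roughly the residual radius used in [1], condition (13) holds on every line with $L\ge4.1\times10^{-6}$ p.u. If it is known that $L\ge0.1$ p.u., then $\varepsilon=2$ already satisfies (13). With $\underline\delta=0$, the bound (14) is then $3.75\times10^{-3}e^{-10(t-T)}$.

With $K_P=K_Q=0$, a permanent fault $v_g=0$ gives $I^*=|Y|\approx0.92<I-m$, so Theorem 2 applies during the fault itself.

Both tunings have high gain. Even for $\varepsilon=2$, the initial small-signal gain $2I/\overline\delta$ is 1920 p.u.

## VI. Proofs

Signals are in the stationary frame unless stated otherwise. The maps $\sigma$ and $\Pi$ commute with rotations and $\chi$ is rotation invariant, so (8)–(11) hold there with $D=d/dt$.

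### A. Auxiliary Lemmas

The state bound in the first lemma is also obtained in the proof of [1, Thm. 4].

**Lemma 1.** *Let a solution of (1)–(3) satisfy $|i_t|\le I$ on $[0,t_1)$. Then $x$ has a bound that depends only on $I$, the circuit and power-filter parameters, and bounds on $|x(0)|$ and $\|v_g\|_\infty$. The signals $v_c,i_g,v^r,\dot v^r,e,e_g,i^*$ are bounded and Lipschitz, with constants independent of $v_t$ and $t_1$ and uniform over bounded sets of droop gains.*

**Proof.** The pair $(v_c,i_g)$ obeys a linear time-invariant system with bounded inputs $i_t,v_g$. Its matrix has trace $-R/\ell$ and determinant $1/(c\ell)$, so it is Hurwitz. Hence $v_c$, $i_g$, their derivatives, and $p,q$ are bounded.

The stable filters (2) then have bounded states and derivatives. By (3), the signals $v^r$, $Dv^r$ and $D^2v^r$ are bounded. The remaining claims follow from (4). ∎

**Lemma 2.** *For each $M>0$ there is $K=K(M,c,\ell,R)$ with the following property. Let $\eta\ge0$, let $\alpha,\gamma:[t_0,\infty)\to\mathbb C$ be locally absolutely continuous, and put $E:=(c|\alpha|^2+\ell|\gamma|^2)/2$. If*
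$$
|\alpha|,|\gamma|,|\dot\alpha|\le M,\qquad|\ell\dot\gamma-\alpha+R\gamma|\le\eta,\qquad\dot E\le\eta-R|\gamma|^2,
$$
*then $E(t)\le K\big(\sqrt\eta+1/(t-t_0)\big)$ for $t>t_0$.*

**Proof.** Let $G:=|\alpha|^2\langle\alpha,\gamma\rangle$ and $K_1:=\max\{3M+RM/\ell,\ M^3/\ell\}$. Then
$$
\dot G\ge|\alpha|^4/\ell-K_1|\alpha|^2|\gamma|-K_1\eta,\qquad |G|\le M^2E/\sqrt{c\ell}.
$$
Choose $\mu:=\min\{R/(\ell K_1^2),\ \sqrt{c\ell}/(2M^2)\}$ and put $W:=E-\mu G$. Then $E/2\le W\le2E$. Young's inequality and $|\gamma|^4\le M^2|\gamma|^2$ give
$$
\dot W\le(1+\mu K_1)\eta-\frac R2|\gamma|^2-\frac{\mu}{2\ell}|\alpha|^4\le K_2\eta-K_3W^2,
$$
where $K_2,K_3>0$ depend only on $M,c,\ell,R$. The function $\sqrt{K_2\eta/K_3}+1/(K_3(t-t_0))$ is a supersolution that is infinite at $t_0$, so it bounds $W$. ∎

### B. Proof of Theorem 1

A unique maximal solution exists in $\{\delta>0\}$. On its interval, (9) and (10) give
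$$
\max\{\underline\delta,\overline\delta e^{-kt}\}\le\delta\le\overline\delta,\qquad\dot\delta\ge-k\delta,\qquad|a\psi|\le\overline\delta,\qquad|\dot\psi|\le2\overline\delta . \tag{17}
$$

*Terminal current safety.* By (1) and (11),
$$\frac{di_t}{dt}=(1-\beta)\frac{di^r}{dt}-\lambda(i_t-i^r).$$
Direct differentiation shows that the solution of this linear equation is
$$
i_t=(1-\beta)i^r+\beta\,i_t(0),\qquad\beta=e^{-\lambda t}. \tag{18}
$$
Thus $|i_t|\le I$ and $|i_t-i^r|\le2I\beta$. By Lemma 1 and (17), the states are bounded and $\delta$ stays away from zero on bounded intervals. The solution is therefore global.

*Boundedness of the terminal voltage.* By (7) and (11), it suffices to bound $u:=\dot y=(\dot s-y\dot\delta)/\delta$. The signals $s,\dot s,\dot\delta$ are bounded, which settles the case $\underline\delta>0$.

Let $\underline\delta=0$. From (1), (10) and (18),
$$
\delta u=-(1-\beta)\frac Ic\sigma(y)-k\overline\delta\chi(y)y+F,\qquad
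F:=\frac{\beta i_t(0)-i_g}{c}-\dot v^r+a\dot\psi+ks .
$$
The map $(s,\delta)\mapsto\delta\Pi(s/\delta)$ is 1-Lipschitz in each argument, so $\dot\psi$ is Lipschitz on $\mathbb R_+$. By Lemma 1, so is $F$. Hence $u$ is locally Lipschitz, and
$$
\delta\dot u=-\dot\delta u-(1-\beta)\frac Ic\sigma'(y)u-k\overline\delta\frac{d}{dt}\big(\chi(y)y\big)+F_1,
$$
where $F_1:=\dot F-\lambda\beta I\sigma(y)/c$ is essentially bounded.

Since $\chi$ is nondecreasing in $|y|$, we have $\langle y,u\rangle\frac d{dt}\chi(y)\ge0$. Using (7), we obtain
$$
\delta\langle u,\dot u\rangle\le-\Theta|u|^2+\|F_1\|_\infty|u|,\qquad
\Theta:=\dot\delta+k\overline\delta\chi(y)+(1-\beta)\frac{2I}c(1-|y|)^+ . \tag{19}
$$
Let $t\ge\lambda^{-1}\ln2$, so that $\beta\le1/2$. There are two cases.

- If $\chi(y)=1$, then $\dot\delta\ge0$, and $\Theta\ge k\overline\delta$.
- If $\chi(y)<1$, then $|y|<1$ and $(1-|y|)^2=1-|\sigma(y)|>m/(4I)$. Thus $1-|y|>m/(2I)$, and (6) gives $\Theta\ge-k\overline\delta+m/(2c)\ge k\overline\delta$.

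So $|u|$ decreases whenever it exceeds $\|F_1\|_\infty/(k\overline\delta)$. It is also continuous on $[0,\lambda^{-1}\ln 2]$, and is therefore bounded. ∎

### C. Proof of Theorem 2

Let $n:=s-\delta\Pi(y)$, so that $|n|=(|s|-\delta)^+$. By (8) and (9),
$$
e=n+\dot\psi,\qquad\langle n,i^r\rangle=-I|n|. \tag{20}
$$
For $t\ge t_0$, (18) gives $|i_t-i^r|\le m/16$. Steps 1–4 assume (13), and Step 5 treats the remaining lines.

*Step 1: Line current produced by $\dot\psi$.* We choose a solution of $\ell\dot b=\dot\psi-Rb$ with
$$
|b(t)|\le m/16\qquad\text{for }t\ge t_0. \tag{21}
$$
If the resistance condition in (13) holds, take $b(t_0)=0$. Then $|b|\le2\overline\delta/R\le m/16$.

Otherwise take $b(t_0)=\psi(t_0)/\ell$. The function $\phi:=\psi-\ell b$ satisfies $\dot\phi=(R/\ell)(\psi-\phi)$ and $\phi(t_0)=0$. Therefore $|\phi|\le\overline\delta/a$, and the inductance condition gives
$$
|b|\le\frac{2\overline\delta}{a\ell}=\frac{C_f\varepsilon^2m}{160I^2L}\le\frac m{16}.
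$$

Put $h:=e_g-b$ and $f:=(i_t-i^r)-i^*-b+ca\dot\psi$. By (5) and (20),
$$
c\dot s=i^r+f-h,\qquad\ell\dot h=n-Rh . \tag{22}
$$
From (6), (12), (17) and (21),
$$
|f|+ck\delta\le\frac m{16}+(I-m)+\frac m{16}+\frac m{10}+\frac m{40}=I-\frac{3m}4 . \tag{23}
$$

*Step 2: Dissipation of the remaining energy.* Let $V:=(c|n|^2+\ell|h|^2)/2$. Then $V(t_0)\le E_0$. By (17), (20), (22) and (23),
$$
\dot V=\langle n,c\dot s\rangle-c|n|\dot\delta+\langle h,n\rangle-R|h|^2\le-\frac{3m}4|n|-R|h|^2 . \tag{24}
$$
Since $|n|\le\sqrt{2V/c}$, this implies
$$
\dot V\le-\frac{V}{\tau(V)},\qquad\tau(V):=\frac{2\sqrt{2cV}}{3m}+\frac\ell{2R}.
$$
Integrating $\tau(V)\,dV/V$ shows that $V\le\ell m^2/128$, and hence $|h|\le m/8$, for all
$$
t\ge T_1:=t_0+\frac{4\sqrt{2cE_0}}{3m}+\frac\ell{2R}\ln^+\frac{128E_0}{\ell m^2}.
$$

*Step 3: End of current limiting.* Define $\rho\in(0,1)$ by $I(2\rho-\rho^2)=I-m/2$. If $t\ge T_1$ and $|s|>\rho\delta$, then (22) and (23) give
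$$
c\frac d{dt}\big(|s|-\rho\delta\big)\le-\Big(I-\frac m2\Big)+|f|+|h|+ck\delta\le-\frac m8 .
$$
Also $c|s(T_1)|\le\sqrt{2cE_0}+c\overline\delta\le2\sqrt{2cE_0}$. Thus $|y|\le\rho$ for all $t\ge T_1+16\sqrt{2cE_0}/m$, and in particular for $t\ge T$. This is the first bound in (14).

*Step 4: Exponential decay.* For $t\ge T$ we have $\chi(y)=0$, so $\delta\le\underline\delta+\overline\delta e^{-k(t-T)}$. By (9),
$$\frac d{dt}|a\psi|\le-a|a\psi|+a\delta .$$
Since $a\ge2k$ and $|a\psi(T)|\le\overline\delta$, comparison gives $|a\psi|\le\underline\delta+2\overline\delta e^{-k(t-T)}$. The inequality $|e|\le\delta+|a\psi|$ now proves (b). It also gives $|e|\le2\overline\delta<\varepsilon$, which proves (a) under (13).

*Step 5: Lines that violate (13).* Let $Z:=\sqrt{\ell/c}$. In this case
$$
IZ<\varepsilon/3,\qquad Rm<2\varepsilon/5 . \tag{25}
$$
For $E:=(c|e|^2+\ell|e_g|^2)/2$, equations (5) and (20) give
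$$
\dot E=\langle n+\dot\psi,\ i_t-i^*\rangle-R|e_g|^2 . \tag{26}
$$
We have $\langle n,i_t-i^*\rangle\le-15m|n|/16$, $|i_t-i^*|\le2I-m$ and $|n|\ge|e|-2\overline\delta$. Since $4I\overline\delta=\varepsilon m/20$, it follows that
$$
\dot E\le-\frac{15m}{16}|e|+\frac{\varepsilon m}{20}-R|e_g|^2 . \tag{27}
$$

Put $\gamma:=Ze_g$ and $A:=(|e|^2+|\gamma|^2)^{1/2}$. Then $E=cA^2/2$, and (5) becomes
$$
c\dot e=(i_t-i^*)-\gamma/Z,\qquad c\dot\gamma=e/Z-Re_g/Z .
$$
Let $H:=\langle e,\gamma\rangle/A$, with $H:=0$ at $A=0$. Then $|H|\le A/2$. For $A>0$, viewing $e$ and $\gamma$ as real vectors, the gradient $\nabla_eH=(\mathrm{Id}-ee^\top/A^2)\gamma/A$ has norm at most 1. By symmetry, so does $\nabla_\gamma H$.

The terms $-\gamma/Z$ and $e/Z$ together leave $A$ unchanged and contribute $(|e|^2-|\gamma|^2)/(ZA)\le(2|e|-A)/Z$ to $c\dot H$. Hence
$$
c\dot H\le2I+\frac{2|e|-A+R|e_g|}{Z}.
$$
Set $W:=A^2/2+mZH/3$. Using (25), (27) and $m|e_g|/3-|e_g|^2\le m^2/36$, we get
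$$
c\dot W\le-\frac{mA}3+\frac{\varepsilon m}{20}+\frac{2mIZ}3+\frac{Rm^2}{36}\le-\frac m3\,(A-0.85\,\varepsilon).
$$
Moreover, $|W-A^2/2|\le\varepsilon A/18$. If $W>0.43\varepsilon^2$, then $A>0.87\varepsilon$, so $c\dot W\le-\varepsilon m/150$. Thus $W\le0.43\varepsilon^2$ from some finite time on. Since $A\ge\varepsilon$ would give $W\ge4\varepsilon^2/9>0.43\varepsilon^2$, we have $|e|\le A<\varepsilon$ from that time on. ∎

### D. Proof of Proposition 1

*(a)* Lemma 1 gives $\Lambda<\infty$. By (5), $\limsup|e_g|\le e_\infty/R$ and $i^*=i_t-e_g-c\dot e$. Averaging the last identity over $[t,t+\tau]$ and letting $t\to\infty$ gives
$$
I^*\le I+\frac{e_\infty}R+\frac{2ce_\infty}\tau+\frac{\Lambda\tau}2 .
$$
Take the infimum over $\tau>0$.

*(b)* Work in the dq frame and suppose $e_\infty\le M$. The filter inputs are bounded by $\overline P$ and $\overline Q$. Thus the upper limits of $|\omega|,|\dot\omega|,|v^r|,|v_c|$ have bounds independent of $v_g$ and of the solution. With $\zeta:=R+jL\omega$, the first and third equations in (1) give
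$$
v_g=v_c-\zeta(i_t-jC_f\omega v_c)-c\dot\zeta v_c+\frac d{dt}\big(c\zeta v_c-\ell i_g\big).
$$
The last term has zero long-time average by Lemma 1. Averaging bounds $|v_g|$ by a constant $M'$ that depends only on $M$ and the parameters.

*(c)* Work in the dq frame. By Lemma 1 and the bound on $v_t$, the state $x$ is bounded and Lipschitz. Differentiating
$$c\dot e=i_t-i_g-jC_f\omega v_c-c\dot v^r$$
therefore gives $c\ddot e=v_g/\ell+U$, with $U$ uniformly continuous.

Suppose $e\to0$, and fix $\tau\in(0,1/2)$. The quotient $(e(t+\tau)-2e(t)+e(t-\tau))/\tau^2$ tends to zero, and it is a weighted mean of $\ddot e$ over $[t-\tau,t+\tau]$. Evaluate it at $t=r\pm\tau$ for integers $r\to\infty$ and subtract. The jump of $v_g/\ell$ is then at most the modulus of continuity of $U$ at $4\tau$. Letting $\tau\to0$ gives a contradiction. ∎

### E. Proof of Theorem 3

Relations (17), with $\underline\delta=0$, and (18) still hold. They give existence, safety and bounded states as before. Since $\delta=\overline\delta e^{-kt}$, the comparison in Step 4 gives $|a\psi|\le2\overline\delta e^{-kt}$, and so $|\dot\psi|\le3\overline\delta e^{-kt}$.

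Let $I^*\le I$. By (18), (20) and (26),
$$
\dot E\le|n|\big((|i^*|-I)^++2I\beta\big)+|\dot\psi|\,|i_t-i^*|-R|e_g|^2 .
$$
The first two terms tend to zero. For every $\eta>0$, Lemma 2 thus applies to $(e,e_g)$ from some time on, with a fixed $M$. Hence $e\to0$. The converse is Proposition 1(a).

Now let $I^*<I$ and put $m':=(I-I^*)/2$. In Step 1 take $b(t_0)=0$, so that $|b|\le3\overline\delta e^{-kt_0}/R$. For large $t_0$ we have $|f|+ck\delta\le I-3m'/4$ on $[t_0,\infty)$. Steps 2 and 3, with $m'$ in place of $m$, give a constant $\rho'<1$ with $|y|\le\rho'$ for all large $t$.

For such $t$ we have $e=\dot\psi$, which gives the error bound. Finally, (19) holds with $\chi$ replaced by zero, and for large $t$
$$\Theta\ge-k\delta+(1-\beta)\frac{2I}{c}(1-\rho').$$
The right side has a positive limit. So $\dot y$ and $v_t$ are bounded. ∎

### F. Proof of Theorem 4

A real change of loop coordinates makes $\mathcal L=\mathrm{Id}$ and $\mathcal R$ diagonal. Then $\sum_rB_{\mu r}^2=1/\ell_\mu$.

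For $i_t=0$ and $w=0$, the energy $(\sum_\mu c_\mu|v_{c,\mu}|^2+|\iota|^2)/2$ has derivative $-\langle\iota,\mathcal R\iota\rangle$. If $\iota\equiv0$, then $B^\top v_c=0$, so $v_c=0$. By LaSalle's principle, the linear system for $(v_c,\iota)$ is Hurwitz. Lemma 1 therefore holds for the network. The proof of Theorem 1 uses the line only through that lemma, so it applies to each inverter.

Choose $t_0$ so that the conditions on $t_0$ in Theorem 2, including (12), hold for all inverters. Let
$$\dot b=B^\top\dot\psi-\mathcal Rb,\qquad b(t_0)=B^\top\psi(t_0).$$
The argument with $\phi$ in Step 1, applied to each coordinate, gives $|b_r|\le2\sum_\nu|B_{\nu r}|\overline\delta_\nu/a_\nu$. By the Cauchy–Schwarz inequality and (16),
$$
|(Bb)_\mu|\le\sum_\nu\frac{2\overline\delta_\nu}{a_\nu\sqrt{\ell_\mu\ell_\nu}}\le\frac{m_\mu}{16}.
$$
With $h:=\iota-\iota^*-b$, we have
$$
c_\mu\dot s_\mu=i_\mu^r+f_\mu-(Bh)_\mu,\qquad\dot h=B^\top n-\mathcal Rh,
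$$
where $f_\mu$ is defined as in Step 1 with $(Bb)_\mu$ in place of $b$, and satisfies (23).

For $V:=(\sum_\mu c_\mu|n_\mu|^2+|h|^2)/2$, the coupling terms cancel as in (24), leaving
$$
\dot V\le-\frac34\sum_\mu m_\mu|n_\mu|-\langle h,\mathcal Rh\rangle .
$$
Since $n$ is bounded, $V$ decays exponentially. Eventually $|(Bh)_\mu|\le m_\mu/8$ for all $\mu$, and Steps 3 and 4 apply to each inverter. ∎

### G. Proof of Theorem 5

The post-fault grid voltage is a bounded smooth function of $\theta$, so the proof of Theorem 1 applies with $\theta$ as an extra state. Take $\kappa\le\min\{1,2I/(ck)\}$ small enough that (13) holds for all $\varepsilon\le\kappa$. We work in the dq frame. By Lemma 1 and (17), the constants in $O(\cdot)$ below are independent of $\varepsilon,\underline\delta,K_P,K_Q$ and $t_c$.

*Tracking of the limited steady state.* The map $r\mapsto|1+rY|$ is convex with slope $\operatorname{Re}Y>0$ at zero. Hence $R_v,i^\circ,v^\circ$ and $P$ are Lipschitz periodic functions of $\theta$. The current $g^\circ:=i^\circ-j\omega_0C_fv^\circ$ satisfies
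$$
(R+j\omega_0L)g^\circ=v^\circ-V_ge^{-j\theta},\qquad P=\langle v^\circ,g^\circ\rangle .
$$
Put $\alpha:=v_c-v^\circ(\theta)$ and $\gamma:=i_g-g^\circ(\theta)$. The signals $\dot\theta$, $\omega-\omega_0$, $v^r-V_0$ and $D\psi$ are $O(\kappa)$. Therefore, for $t\ge t_c$,
$$
cD\alpha=i_t-i^\circ-\gamma+O(\kappa),\qquad
\ell D\gamma=\alpha-R\gamma+O(\kappa),\qquad
\alpha=n+R_vi^\circ+O(\kappa).
$$
By (18) and (20), $\langle n,i_t-i^\circ\rangle\le2I\beta|n|$. Also $R_v\langle i^\circ,i_t-i^\circ\rangle\le0$, because $R_v>0$ implies $|i^\circ|=I$. Thus
$$
\frac d{dt}\,\frac{c|\alpha|^2+\ell|\gamma|^2}2\le O(\kappa+\beta)-R|\gamma|^2 .
$$
For any $\tau>0$, apply Lemma 2 in the stationary frame from time $t_c+\tau$. It gives
$$
|\alpha|^2+|\gamma|^2=O\Big(\sqrt{\kappa+e^{-\lambda\tau}}+1/\tau\Big)\qquad\text{for }t\ge t_c+2\tau . \tag{28}
$$

*Motion of the angle.* Let $\Delta>0$ be the minimum of $|\operatorname{sat}_{\overline P}(P)-P_0|$ on $[\theta_1,\theta_2]\cup[\theta_3,\theta_4]$. We have $p-P(\theta)=O(|\alpha|+|\gamma|)$, and $t\mapsto P(\theta(t))$ has Lipschitz constant $O(\kappa)$. The active-power filter has uniformly bounded state and an exponentially decaying impulse response with integral one.

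By (28) and variation of constants, there is consequently a fixed $\tau_1$ such that, for all sufficiently small $\kappa$,
$$
\big|p_1-\operatorname{sat}_{\overline P}(P(\theta))\big|\le\Delta/2\qquad\text{for }t\ge t_c+\tau_1 .
$$
On $[t_c,t_c+\tau_1]$ the angle moves by $O(\kappa\tau_1)$, so it remains in $(\theta_1,\theta_4)$ if $\kappa$ is small. Afterwards, $\dot\theta=\omega_bK_P(P_0-p_1)$ is at least $\omega_bK_P\Delta/2$ on $[\theta_1,\theta_2]$ and at most $-\omega_bK_P\Delta/2$ on $[\theta_3,\theta_4]$. The angle therefore enters $[\theta_2,\theta_3]$ and stays there.

*Verification of the demand condition.* Let $g^s:=i^s(\theta)-j\omega_0C_fV_0$. For $t\ge t_c$, equations (3) and (4) give
$$
\ell D(i_g^*-g^s)=-R(i_g^*-g^s)+O(\kappa),\qquad cDv^r=j\omega_0C_fV_0+O(\kappa).
$$
Hence $I^*\le\max_{[\theta_2,\theta_3]}|i^s|+O(\kappa)<I-m$ for small $\kappa$. Theorem 2(b) completes the proof. ∎

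## VII. Conclusions

For the inverter model of [1], assignable voltage regulation is compatible with a hard current limit, without knowledge of the line or a bound on the grid voltage. Safety and boundedness hold under every bounded disturbance. Recovery follows from a condition on the ideal current demand, and this condition is necessary for exact regulation up to an assignable margin. Exponential recovery extends to networks under (16), and the demand condition holds after an infinite-bus fault under the hypotheses of Theorem 5.

As in [1], the analysis assumes a known output filter, exact measurements and no modulation limit. The terminal voltage is bounded, but not by a prescribed value. Recovery under a prescribed modulation limit and measurement noise is not addressed here.
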